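# Minimax Testing of Identity to a Reference Distribution from One Run of an Arbitrary Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one trajectory of an unknown Markov chain on $d$ states can be certified to sample from a reference distribution $\pi$. The tester must accept every chain that mixes to $\pi$ in $\tau$ steps. For an arbitrary chain, with no assumption of mixing or ergodicity, acceptance must imply that time averages along the trajectory are $\varepsilon$-accurate. We show that the optimal trajectory length is $\tau(\sqrt d/\varepsilon^2+d^{3/5}/\varepsilon^{6/5})$, up to logarithmic factors. This is sublinear in $d$, but polynomially larger than for independent samples. For reversible chains the second term disappears. The upper bounds rest on a general reduction, which reads $\tilde O(\tau(s+\sqrt{sd}))$ steps of any chain and either extracts $s$ independent samples or refutes that the chain mixes in $\tau$ steps.

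## 1 Introduction

Testing whether a distribution on $d$ points equals $\pi$ or is $\varepsilon$-far from it takes $\Theta(\sqrt d/\varepsilon^2)$ independent samples in the worst case (Paninski, 2008; Valiant and Valiant, 2017). The tester therefore sees only a vanishing fraction of the domain. Often, however, the samples come from a Markov chain, and the chain is the object under suspicion. If its mixing time is known, thinning restores independence. But a faulty sampler has no reason to mix as fast as a correct one.

Wolfer and Kontorovich (2020) showed that no assumption on the unknown chain is needed to test its transition matrix. Their tester obtains independent samples from repeated visits to each state, so the trajectory must cover the state space. To our knowledge, every earlier single-trajectory test that is valid without a mixing assumption takes $\Omega(d)$ steps in the worst case. This leaves open whether sublinear distribution testing survives unrestricted Markov dependence.

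**Our contribution.** We show that it does, and we determine the price. We test the distribution from which the run samples. As in the work of Wolfer and Kontorovich, mixing is assumed only under the null hypothesis.

First, we give a reduction that turns any iid tester using $s$ samples into a single-trajectory tester using $\tilde O(\tau(s+\sqrt{sd}))$ steps. Second, we prove that the minimax length for identity testing is
$$
m=\tilde\Theta\left(\tau\max\left\{\frac{\sqrt d}{\varepsilon^2},\ \frac{d^{3/5}}{\varepsilon^{6/5}}\right\}\right).
$$
Third, we prove that it drops to $\tilde\Theta(\tau\sqrt d/\varepsilon^2)$ if the unknown chain is reversible. We also give an instance-specific upper bound. For constant $\varepsilon$ and $\tau$, and up to logarithms, the picture is as follows.

| Unknown source | Optimal length | |
|---|---|---|
| independent samples | $d^{1/2}$ | known |
| any reversible Markov chain | $d^{1/2}$ | Theorems 4.2 and 4.4 |
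| any Markov chain | $d^{3/5}$ | Theorems 4.2 and 4.4 |
| any second-order Markov chain | $d$ | Section 9 |

## 2 Related work

Sublinear identity testing goes back to the collision test of Goldreich and Ron (2011) and to Batu et al. (2001). Garg et al. (2023) treat independent samples with different laws. They show that testing the average law takes $\Omega(d)$ samples when there is one sample per law, while two samples per law restore the square-root dependence on $d$.

For Markov chains, identity testing has concentrated on the transition matrix. Daskalakis et al. (2018), Cherapanamjeri and Bartlett (2019) and Fried and Wolfer (2022) use a spectral distance. Wolfer and Kontorovich (2020) and Chan et al. (2021) use the largest row-wise total variation. Both problems have $\Omega(d)$ lower bounds. So do estimating the mixing time (Hsu et al., 2019), mixing-agnostic estimation of the kernel (Bensimon et al., 2026), and sampling from the stationary law of an unknown chain (Lovász and Winkler, 1995; Propp and Wilson, 1998).

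The closest sublinear results allow restarts. Benjamini and Morris (2007) detect that a random walk on a regular graph has mixed by counting collisions among about $\sqrt d$ independent runs from one vertex. Ben-Hamou et al. (2018) estimate graph parameters from intersections of such runs. Restarts supply independence, whereas we must establish it from a single run of a chain with no structure.

## 3 Definitions and notation

Let $d\ge2$, let $U_d$ be the uniform law on $[d]=\{1,\dots,d\}$, and let $\|\cdot\|_{\mathsf{TV}}$ be half the $\ell_1$ norm. We write $\pi(f)=\sum_x\pi(x)f(x)$ and $\|\pi\|_p=(\sum_x\pi(x)^p)^{1/p}$.

We observe the first $m$ states $X_1^m$ of a chain $(M,\mu)$ with transition matrix $M$ and initial law $\mu$. The chain is *reversible* if $M$ satisfies detailed balance for some strictly positive vector. The null class is
$$
\mathcal N(\pi,\tau)=\Big\{M:\ \pi M=\pi,\ \ \max_x\|M^\tau(x,\cdot)-\pi\|_{\mathsf{TV}}\le 1/4\Big\}.
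$$
By submultiplicativity, its members satisfy $\|M^t(x,\cdot)-\pi\|_{\mathsf{TV}}\le2^{-k}$ for $t\ge k\tau$.

A *segment* is a string of consecutive states. We write $Q_\nu$ for the law of an initial segment of $(M,\nu)$, its length being clear from context. The time average of $F:[d]^b\to[0,1]$ is
$$
\bar F=\frac1{m-b+1}\sum_{t=1}^{m-b+1}F(X_t,\dots,X_{t+b-1}).
$$

**Definition 3.1.** An *$(\varepsilon,\delta)$-tester for $(\pi,\tau)$* with sample complexity $m_0$ is a randomized algorithm that has the following properties for every $m\ge m_0$.

- *Completeness.* If $M\in\mathcal N(\pi,\tau)$, it accepts $X_1^m$ with probability at least $1-\delta$, for every $\mu$.
- *Soundness.* For every chain $(M,\mu)$ and every $f:[d]\to[0,1]$,
$$
\mathbf P\big(\text{accept and }|\bar f-\pi(f)|>\varepsilon\big)\le\delta .
$$

The tester is not told $f$, which may depend on $M$. If $M$ has a stationary law $\pi'$ that is $2\varepsilon$-far from $\pi$, take $f=\mathbf 1\{\pi'>\pi\}$. The tester must then reject whenever $\bar f$ has converged to within $\varepsilon$ of $\pi'(f)$, except with probability $\delta$. For independent samples this is ordinary identity testing. Section 9 shows that two natural strengthenings of the definition force linear length.

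Throughout, $0<\varepsilon,\delta\le1/2$ and
$$
\Lambda=\lceil C_0\ln(dm/\delta)\rceil
$$
for a large absolute constant $C_0$. An event is *negligible* if its probability is at most $(dm)^{O(1)}e^{-\Omega(\Lambda)}$. Implied constants are absolute and independent of $C_0$, so polynomially many negligible events have total probability below $\delta$. The notation $\tilde O$ hides powers of $\ln(d\tau/\varepsilon\delta)$ and, where it appears, of $\ln s$.

## 4 Formal results

**Theorem 4.1 (Reduction to independent samples).** *Let $s,b,\tau$ be positive integers with $m\ge\Lambda^{13}\tau(sb+\sqrt{sd})$. Algorithm 1 reads $X_1^m$ and either rejects or outputs a list $\mathbf Y$ of $s$ segments of length $b$.*

*(i) If $M\in\mathcal N(\pi,\tau)$ for some $\pi$, the law of the outcome is within $\delta$ of $Q_\pi^{\otimes s}$ in total variation.*

*For an arbitrary chain there is a random distribution $\nu$ on $[d]$ with the next two properties. It is determined by $M$ and by states that precede all output segments, and it takes at most $d$ values.*

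*(ii) For every family of functions $\phi_\nu$ with values in $[0,1]$,*
$$
\mathbf E\big[\mathbf 1\{\text{no rejection}\}\,\phi_\nu(\mathbf Y)\big]\le\mathbf E\big[Q_\nu^{\otimes s}(\phi_\nu)\big]+\delta .
$$

*(iii) For every $F:[d]^b\to[0,1]$,*
$$
\mathbf P\big(\text{no rejection and }|\bar F-Q_\nu(F)|>\sqrt{\Lambda/s}\big)\le\delta .
$$

**Remark 4.1.** Take $b=1$ and feed $\mathbf Y$ to an iid tester for any property. By (i), chains that mix in $\tau$ steps to a law with the property are accepted. By (ii), no chain is likely to be accepted while $\nu$ is far from the property, and by (iii) it is $\nu$ that governs the time averages. An iid sample complexity of $d^{1-c}$ thus becomes $\tilde O(\tau d^{1-c/2})$. For identity testing this gives $d^{3/4}$, which the next theorem improves.

**Theorem 4.2 (Upper bound).** *For every $\pi$ and $\tau$ there is an $(\varepsilon,\delta)$-tester with sample complexity*
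$$
\tilde O\left(\tau\Big(\frac{\sqrt d}{\varepsilon^2}+\frac{d^{3/5}}{\varepsilon^{6/5}}\Big)\right).
$$
*If soundness is required only for reversible chains, $\tilde O(\tau\sqrt d/\varepsilon^2)$ suffices.*

**Theorem 4.3 (Instance-specific upper bound).** *In Theorem 4.2 one may replace $\sqrt d$ by $\|\pi\|_{2/3}$ and $d^{3/5}$ by $\|\pi\|_{1/4}^{1/5}$.*

**Theorem 4.4 (Lower bounds).** *There are absolute constants $d_0$ and $\varepsilon_0>0$ such that, for even $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and all $\tau$, every $(\varepsilon,1/10)$-tester for $(U_d,\tau)$ has sample complexity*
$$
\Omega\left(\tau\Big(\frac{\sqrt d}{\varepsilon^2}+\frac{d^{3/5}}{\varepsilon^{6/5}}\Big)\right).
$$
*The first term remains if soundness is required only for reversible chains.*

**Remark 4.2.** The worst-case bounds match in $d$, $\varepsilon$ and $\tau$ simultaneously, up to logarithmic factors that we have not optimized. The second term dominates exactly when $\varepsilon\ge d^{-1/8}$.

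## 5 Overview of techniques

### 5.1 Upper bounds

**Certifying independence.** Cut the trajectory into blocks and join two blocks when they share a state. Under the null, blocks of length about $d/m$ already produce an expander, and the tester can check this.

Under any chain, an almost harmonic function has a fair chance of staying high for a whole block once it is high. Being a function of the state, it takes the same value at both ends of a collision. Expansion then forces it to be nearly constant along the run. Applied to the resolvent, this shows that most visited states predict nearly the same future. A coupling turns that into independence.

**Counting collisions.** We are left with independent segments of an unknown chain. Their expected number of collisions reveals non-uniformity, but this expectation can hide in rare long overlaps. An overlap can be long only if a segment goes a long time without passing a state at which two walks separate. Such stretches receive no isolated collisions, so the observed collisions crowd together elsewhere. We detect the crowding by counting pairs of collisions that are close in time. Balancing the two effects gives the exponent $3/5$.

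For a reversible chain, an overlap between two futures is as likely as an overlap between a past and a future. The latter is directly visible.

### 5.2 Lower bounds

A perturbed uniform law has too many collisions. We cancel the excess by sending the chain, for a small fraction of the time, through deterministic tunnels. The tunnels are long enough that none is entered twice, and short enough that the crowding is undetectable. After Poissonization, the second moment of the likelihood ratio is explicit.

## 6 Proofs

### 6.1 Proof of Theorem 4.1

#### 6.1.1 The procedure

Set
$$
a_0=\Lambda^5\big(b+\lceil\sqrt{d/s}\,\rceil\big),\quad a=\tau\Lambda a_0,\quad n=\lfloor m/a\rfloor,\quad D=\Lambda^4,\quad\lambda=\frac1{64\Lambda},
$$
$$
q=\frac1{\Lambda^3a},\qquad H=\Lambda^6a,\qquad r=\Big\lfloor \frac m{2H}\Big\rfloor-1 .
$$
The hypothesis on $m$ gives $r\ge s$ and $n\ge\Lambda^6s$. Time is divided into $n$ *blocks* of length $a$, and also into *windows* $0,1,\dots,2r+1$ of length $H$.

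**Algorithm 1.**

1. In each block, look at every $(\tau\Lambda)$-th state. Keep the first $\min\{a_0,\mathrm{Poisson}(a_0/2)\}$ of these.
2. For each $x\in[d]$, pair up the kept occurrences of $x$ at random, leaving at most one over. Reject if there are fewer than $nD$ pairs in total. Otherwise choose $nD$ pairs at random and let $\mathbf A=\sum(e_ie_j^\top+e_je_i^\top)$, where $i,j\in[n]$ are the blocks of a pair.
3. Reject unless all row sums of $\mathbf A$ are at least $D$ and $\|\mathbf A-\frac{2D}n\mathbf 1\mathbf 1^\top\|_{\rm op}\le2\lambda D$.
4. For $j=1,\dots,2r$, make the following independent *draw*. Choose $t_0$ uniformly in window $j$. Let $N$ be a sum of $\Lambda$ independent uniform variables on $[8\Lambda]$. Generate *marks* $t_1,\dots,t_N$ with independent increments, $\mathbf P(t_i-t_{i-1}=k)=q(1-q)^k$ for $k\ge0$. Reject if $t_N-t_0>H/4$. Otherwise let $Y_j$ be the segment of length $b$ starting at time $t_N$.
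5. Output $Y_1,Y_3,\dots,Y_{2s-1}$.

#### 6.1.2 Analysis of the procedure

**Completeness.** The states examined in step 1 are within $m2^{-\Lambda}$ of being independent with law $\pi$. By Lemma 7.1, rejection in steps 2 and 3 is negligible. Rejection in step 4 is negligible by a Chernoff bound, since $N\le8\Lambda^2$ and $qH/4=\Lambda^3/4$. The output times are independent of the trajectory, and each output segment is preceded by a gap of at least $H/2\ge\tau\Lambda$ steps. This proves (i).

**Soundness.** Let $M$ be arbitrary and define
$$
K=\sum_{k\ge0}q(1-q)^kM^k,\qquad K_x=K(x,\cdot),\qquad \mathcal C_z=\{x:\|K_x-K_z\|_{\mathsf{TV}}\le1/4\}.
$$
A block with first state $y$ is *calm* if $\|K_{X_t}-K_y\|_{\mathsf{TV}}\le1/16$ throughout the block. By Lemma 7.3, outside a negligible event,
$$
\text{any }\Lambda^3\text{ consecutive blocks include at most }\Lambda^2\text{ that are not calm.}\tag{6.1}
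$$
Let $z$ be the first state of the first calm block in window $0$, or $X_1$ if there is none.

*Calm blocks lie in $\mathcal C_z$.* For states $y,y'$, choose a set $S$ with $K_y(S)-K_{y'}(S)=\|K_y-K_{y'}\|_{\mathsf{TV}}$, and put $h(x)=K_x(S)$. Since $h=q\mathbf 1_S+(1-q)Mh$, we have $\|Mh-h\|_\infty\le q$. Apply Lemma 7.2 to these $d^2$ functions.

If $y$ and $y'$ begin calm blocks, then $h\ge h(y)-1/16$ on the first block and $h\le h(y')+1/16$ on the second. Outside a negligible event, passing step 3 therefore implies $\|K_y-K_{y'}\|_{\mathsf{TV}}\le3/16$. In that case all states of all calm blocks lie in $\mathcal C_z$.

*The marks return often to $\mathcal C_z$.* Call a draw *regular* if $t_N-t_0\le H/4$ and no $\Lambda$ consecutive terms of $X_{t_1},\dots,X_{t_N}$ lie outside $\mathcal C_z$. Fix a trajectory satisfying (6.1). An interval of length $1/q$ contains at most $2\Lambda^2a$ times in blocks that are not calm. Given the earlier marks, the next mark falls in such a block with probability at most
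$$
2\Lambda^2aq\sum_{k\ge0}e^{-k}\le1/2 .
$$
Hence the event that the algorithm does not reject and some draw is irregular is negligible.

*An auxiliary chain.* For fixed $z$, define a chain on $[d]\times\{0,\dots,\Lambda-1\}$. From $(x,i)$, draw $y\sim K_x$ and move to

- $(y,0)$ if $y\in\mathcal C_z$;
- $(y,i+1)$ if $y\notin\mathcal C_z$ and $i+1<\Lambda$;
- $(z,0)$ otherwise.

From any state this chain reaches $\mathcal C_z\times\{0\}$ within $\Lambda$ steps. From there, the law of its next state is within $1/4$ of the law obtained from $(z,0)$.

Let $\bar K$ be the kernel that runs this chain for a number of steps uniform on $[8\Lambda]$. Shifting that number by at most $\Lambda$ changes its law by at most $1/8$. So every row of $\bar K$ is within $3/8$ of the row of $(z,0)$. Any two rows of $\bar K$ are then within $3/4$, and any two rows of $\bar K^\Lambda$ are within $(3/4)^\Lambda$. Define $\nu$ as the law of the first coordinate under $\bar K^\Lambda((z,0),\cdot)$. It depends only on $M$ and $z$.

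*Proof of (ii).* Let $\mathcal F_j$ be generated by the trajectory before window $j$ and the random times of the earlier draws. The states $X_{t_0},X_{t_1},\dots$ form a chain with kernel $K$. On a regular draw they agree with the auxiliary chain started at $(X_{t_0},0)$. By the Markov property at time $t_N$, every $\phi:[d]^b\to[0,1]$ satisfies
$$
\mathbf E\big[\mathbf 1\{\text{draw }j\text{ is regular}\}\,\phi(Y_j)\mid\mathcal F_j\big]\le Q_\nu(\phi)+(3/4)^\Lambda .
$$
The variable inside this expectation is $\mathcal F_{j+2}$-measurable. Integrating out the odd draws from last to first gives, for every $[0,1]$-valued $\phi$,
$$
\mathbf E\big[\mathbf 1\{\text{all odd draws are regular}\}\,\phi(Y_1,Y_3,\dots,Y_{2r-1})\mid z\big]\le Q_\nu^{\otimes r}(\phi)+r(3/4)^\Lambda.\tag{6.2}
$$
The same holds for the even draws. Claim (ii) follows.

*Proof of (iii).* Suppose there is no rejection, and let $\hat F=\frac1{2r}\sum_{j\le 2r} F(Y_j)$. By (6.2) for both parities and Hoeffding's inequality, $|\hat F-Q_\nu(F)|\le\frac14\sqrt{\Lambda/r}$ outside a negligible event.

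Now condition instead on the trajectory and on step 4 being passed. The draws remain independent. The mean of $\hat F$ is a mixture of averages of $F$ over $2rH$ consecutive starting times. Since $m<2H(r+2)$, this mean is within $2/r$ of $\bar F$. Hoeffding's inequality gives $|\hat F-\bar F|\le\frac12\sqrt{\Lambda/r}$ outside a negligible event. As $r\ge s$, claim (iii) follows. $\square$

### 6.2 Proof of Theorem 4.2

We construct here a *basic tester* for $\pi=U_d$. It is sound in the sense of Definition 3.1, but is only required to accept independent uniform samples. Its sample complexity is that of Theorem 4.2 with $\tau=1$. Section 6.3 derives the general case from it.

#### 6.2.1 The testing procedure

Let $\gamma=c\varepsilon^2$ for a small absolute constant $c$, and let
$$
s=\big\lceil\Lambda^6(\gamma^{-2}+d^{1/5}\gamma^{-6/5})\big\rceil .
$$

If $s>d$, then $\sqrt d\le\Lambda^{O(1)}/\varepsilon^2$. In this case use Theorem 4.1 with $b=1$ to extract $\Theta(\Lambda\sqrt d/\varepsilon^2)$ samples, and take the majority of $\Lambda$ iid uniformity tests at distance $\varepsilon/2$. This costs $\tilde O(\sqrt d/\varepsilon^2)$ steps, and it is correct by (i)–(iii).

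Assume now $s\le d$. Let $b$ be the largest power of two not exceeding $\sqrt{d/s}$, and $\ell$ the largest power of two not exceeding $\min\{b,\gamma s/\Lambda^6\}$. With $p_0=b^2/d$,
$$
\frac1{4s}\le p_0\le\frac1s,\qquad \frac{s\ell}b\ge\min\Big\{s,\frac{\gamma s^{5/2}}{2\Lambda^6\sqrt d}\Big\}\ge\frac{16\Lambda^4}{\gamma^2}.\tag{6.3}
$$

The *segment test* takes two batches $\omega^1,\dots,\omega^s$ and $\tilde\omega^1,\dots,\tilde\omega^s$ of segments of length $2b$. The first $b$ positions of a segment form its *head*, which is divided into *cells* of length $\ell$. Two strings *meet* if they share a state. A pair $(\omega^i,\tilde\omega^j)$ is

- *multiple* if the two segments share at least two states;
- *simple* if neither segment repeats a state, they share exactly one state, and that state lies in both heads.

For a cell $w$, let $N_{i,w}$ count the indices $j$ such that $(\omega^i,\tilde\omega^j)$ is simple with common state in cell $w$ of $\omega^i$. Put
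$$
S_1=\sum_{i,w}N_{i,w},\qquad S_2=\sum_{i,w}N_{i,w}(N_{i,w}-1).
$$
The segment test accepts if all of the following hold.

- **(T1)** At most $\Lambda$ segments repeat a state, at most $\Lambda$ pairs are multiple, and no segment meets more than $\Lambda$ segments of the other batch.
- **(T2)** $|S_1-s^2p_0|\le\gamma s^2p_0$.
- **(T3)** $S_2\le(1+\gamma)s^3p_0^2\ell/b$.

The basic tester runs Algorithm 1 with $\tau=1$ to extract $2s\Lambda$ segments of length $2b$. It rejects if that algorithm rejects, and otherwise takes the majority of $\Lambda$ segment tests. The required length is at most $\Lambda^{15}\sqrt{sd}=\tilde O(\sqrt d/\varepsilon^2+d^{3/5}/\varepsilon^{6/5})$.

#### 6.2.2 Analysis of the tester

Let the segments be independent with law $Q_\nu$, and write $\omega,\tilde\omega$ for two of them. Call a string *good* if it repeats no state and a fresh segment meets it with probability at most $2\Lambda/s$. Prefixes of good strings are good.

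Let $S_0^g$, $S_1^g$ and $S_2^g$ be the number of multiple pairs, $S_1$ and $S_2$, each counted among good segments only. Lemma 7.4 and Chebyshev's inequality give, for each $S$ among these three,
$$
\mathbf P\Big(|S-\mathbf ES|>\frac\gamma2\max\{\mathbf ES,\Lambda^4/\gamma^2\}\Big)\le\frac4\Lambda.\tag{6.4}
$$
By (6.3), both $s^2p_0$ and $s^3p_0^2\ell/b$ are at least $\Lambda^4/\gamma^2$.

**Completeness.** For independent uniform states, a segment repeats a state with probability at most $2/s$. Given $\omega$, the pair meets with probability at most $4/s$ and is multiple with probability at most $8/s^2$. Thus (T1) holds with probability $1-O(1/\Lambda)$, and every segment without repeats is good.

A pair is simple with probability $p_0\prod_{i\le4b-2}(1-i/d)\in[(1-8/s)p_0,\,p_0]$. Given $\omega$, it is simple with common state in a given cell with probability at most $p_0\ell/b$. Hence $\mathbf ES_2\le s^3p_0^2\ell/b$. By (6.4), the segment test accepts with probability at least $2/3$. Theorem 4.1(i) now gives completeness.

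**Soundness.** Let $\bar\nu=\frac1b\sum_{t=0}^{b-1}\nu M^t$. We prove that
$$
\text{if the segment test accepts with probability at least }1/3,\text{ then }\|\bar\nu-U_d\|_{\mathsf{TV}}=O(\sqrt\gamma).\tag{6.5}
$$
This suffices. By Theorem 4.1(ii), acceptance with $\|\bar\nu-U_d\|_{\mathsf{TV}}>\varepsilon/2$ then has probability $O(\delta)$. By (iii), applied to the average of $f$ over the head, acceptance implies $|\bar f-\bar\nu(f)|=O(\gamma)$ except with probability $\delta$. It remains only to rescale $\delta$.

*Step 1: what acceptance implies.* We have
$$
\mathbf P(\omega\text{ is not good})\le\Lambda^2/s,\qquad\mathbf P(\omega,\tilde\omega\text{ are good and multiple})\le\Lambda^4/s^2.\tag{6.6}
$$
If the first bound failed, then with probability $1-e^{-\Omega(\Lambda)}$ either more than $\Lambda$ segments would repeat a state, or some segment would meet more than $\Lambda$ others. If the second failed, Lemma 7.4 would give $\mathbf P(S_0^g\le\Lambda)\le4/\Lambda$. In both cases (T1) would fail with probability above $2/3$.

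Let $p_1$ be the probability that $\omega,\tilde\omega$ are good and form a simple pair. Let $\xi_w(\omega)$ be the conditional probability, given $\omega$, that this happens with common state in cell $w$ of $\omega$. Then $\mathbf ES_1^g=s^2p_1$ and $\mathbf ES_2^g=s^2(s-1)\,\mathbf E\sum_w\xi_w^2$.

With probability at least $1-2/\Lambda$, at most $\Lambda^3$ segments are not good. Under (T1) these contribute at most $\Lambda^4\le\gamma s^2p_0$ to $S_1$. Also $S_2^g\le S_2$. Acceptance occurs together with this event and the concentration (6.4) with positive probability. Therefore
$$
p_1=(1\pm O(\gamma))\,p_0,\tag{6.7}
$$
$$
\mathbf E\sum_w\xi_w^2\le(1+O(\gamma))\,p_0^2\ell/b.\tag{6.8}
$$

*Step 2: simple collisions occur where walks separate.* Let $\rho(x)$ be the probability that two independent $b$-step continuations from $x$ meet, the starting position being excluded. Put
$$
R=\{x:\rho(x)\le\Lambda^4/(\gamma s)\}.
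$$
Let $\mathcal B$ be the event that the longest good prefixes of $\omega$ and $\tilde\omega$ meet and, in addition, the pair is multiple or one of the segments is not good. By (6.6) and the definition of goodness,
$$
\mathbf P(\mathcal B)\le\frac{\Lambda^4}{s^2}+2\cdot\frac{\Lambda^2}s\cdot\frac{2\Lambda}s\le\frac{2\Lambda^4}{s^2}.
$$
By Lemma 7.5, a good simple pair with common state outside $R$ has probability at most $4\gamma/s\le16\gamma p_0$.

*Step 3: almost every cell visits $R$.* Call a cell of $\omega$ *active* if $\omega$ is good and the cell contains a state of $R$. Let $A(\omega)$ be the set of states in active cells. Step 2 and (6.7) give $\mathbf E\sum_{w\text{ active}}\xi_w\ge(1-O(\gamma))p_0$. By Cauchy–Schwarz and (6.8), the expected number of active cells is at least $(1-O(\gamma))b/\ell$. Hence
$$
\mathbf E|A(\omega)|\ge(1-O(\gamma))\,b.\tag{6.9}
$$

*Step 4: active cells have small overlaps.* Let $Z=|A(\omega)\cap A(\tilde\omega)|$. By (6.3), $b\rho(x)\le\ell$ on $R$. Lemma 7.6 then gives $Z\le25\Lambda^2\ell$ except with probability $(d+1)2^{-\Lambda}$. If $Z\ge1$, both segments are good, and the pair is either multiple or simple with $Z=1$. Thus
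$$
\mathbf EZ\le p_1+25\Lambda^2\ell\cdot\frac{\Lambda^4}{s^2}+b(d+1)2^{-\Lambda}\le(1+O(\gamma))\frac{b^2}d.\tag{6.10}
$$

*Step 5: conclusion.* Put $u(x)=\mathbf P(x\in A(\omega))/b$, so that $u\le\bar\nu$. By (6.9) and (6.10), $\sum_xu(x)\ge1-O(\gamma)$ and $\sum_xu(x)^2\le(1+O(\gamma))/d$. Expanding the square gives $\|u-U_d\|_2^2=O(\gamma/d)$, and so $\|u-U_d\|_1=O(\sqrt\gamma)$. Since $\|\bar\nu-u\|_1=O(\gamma)$, this proves (6.5).

#### 6.2.3 Reversible chains

Take instead $s=\lceil\Lambda^6/\gamma^2\rceil$, so that $\Lambda^{15}\sqrt{sd}=\tilde O(\sqrt d/\varepsilon^2)$. The case $s>d$ is treated as before. Drop (T3), which was not used for (6.6) or (6.7).

A *short return* is a pair of successive visits to one state at most $2b$ steps apart. Add two checks on the whole trajectory.

- **(T4)** There are at most $\gamma m/b$ short returns.
- **(T5)** Some state is visited both in the first $\gamma m$ steps and in the last $\gamma m$ steps.

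For independent uniform states, the number of short returns is dominated by $\mathrm{Binomial}(m,2b/d)$. Its mean is at most $\gamma m/(2b)$, and $\gamma m/b\ge\Lambda$, so failure of (T4) is negligible. Failure of (T5) is negligible by the birthday bound, since $\gamma m\ge\Lambda^3\sqrt d$.

For $t\le b$, let $r(\omega,t)$ be the probability that a fresh $b$-step continuation from $\omega_t$ meets $\{\omega_i:i\le b,\ i\ne t\}$. Let $F(\omega)=\frac1b\sum_{t\le b}r(\omega,t)$. By Lemma 7.7, outside a negligible event, (T4) and (T5) imply $\bar F=O(\gamma)$. By Theorem 4.1(iii), it therefore suffices to prove (6.5) for those $\nu$ with $Q_\nu(F)=O(\gamma)$.

Redefine $A(\omega)=\{\omega_t:t\le b,\ r(\omega,t)\le1/2\}$ for good $\omega$, and $A(\omega)=\emptyset$ otherwise. Markov's inequality and (6.6) give (6.9). Each time the head of $\tilde\omega$ finds a new state of $A(\omega)$, it goes on to find another with probability at most $1/2$. So $\mathbf P(Z>\Lambda)\le2^{-\Lambda}$, and
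$$
\mathbf EZ\le p_1+\Lambda^5/s^2+b2^{-\Lambda}\le(1+O(\gamma))\,b^2/d .
$$
Step 5 now applies unchanged. $\square$

### 6.3 Proof of Theorem 4.3

Since $\|\pi\|_{2/3}\le\sqrt d$ and $\|\pi\|_{1/4}\le d^3$, this also completes the proof of Theorem 4.2.

**From $U_d$ to $\pi$.** We first require completeness only for independent samples from $\pi$. We use a form of the bucketing of Batu et al. (2001) that preserves the Markov property.

Write $\pi(x)=\sum_{j\ge1}2^{-j}\mathbf 1\{x\in B_j\}$ in binary. Put $p_j=2^{-j}|B_j|$, $J=\lceil\log_2(8d/\varepsilon)\rceil$ and $\eta=\varepsilon/(8J)$. Then $\sum_{j\le J}p_j\ge1-\varepsilon/8$. Independently give each visit to $x$ the label $j\in[J]$ with probability $2^{-j}/\pi(x)$ if $x\in B_j$, and the label $0$ with the remaining probability.

By the strong Markov property, the visits with label $j$ form a Markov chain on $B_j$. If this chain can terminate, send the missing transition mass to a fixed state of $B_j$, which does not alter the observed part. If $M$ is reversible, so is the chain of state–label pairs, and so is its trace on label $j$.

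Reject unless each label $j\in[J]$ occurs $(p_j\pm\eta)m$ times. For each $j$ with $p_j\ge2\eta$ and $|B_j|\ge 2$, run the basic tester on the first $\lceil(p_j-\eta)m\rceil$ visits with label $j$. Use domain $B_j$, accuracy $\eta/p_j$ and error probability $\delta/(2J)$. Accept if all these tests accept.

For independent samples from $\pi$, the visits with label $j$ are independent and uniform on $B_j$. With Hoeffding's inequality for the label counts, this gives completeness.

For soundness, outside an event of probability $\delta$, acceptance implies that each label $j\in[J]$ contributes to $\bar f$ an amount within $4\eta$ of $2^{-j}\sum_{x\in B_j}f(x)$. The contribution of label $0$ and the remainder of $\pi(f)$ both lie in $[0,\varepsilon/4]$. Hence $|\bar f-\pi(f)|\le\varepsilon$.

The label counts need $m=\tilde O(\varepsilon^{-2})$, and test $j$ needs
$$
m=\tilde O\left(\frac{p_j|B_j|^{1/2}}{\varepsilon^2}+\frac{p_j^{1/5}|B_j|^{3/5}}{\varepsilon^{6/5}}\right).
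$$
The second term is absent in the reversible case. Since $\pi\ge2^{-j}$ on $B_j$, we have $p_j|B_j|^{1/2}\le\|\pi\|_{2/3}$ and $p_j|B_j|^3\le\|\pi\|_{1/4}$.

**From independent samples to $\mathcal N(\pi,\tau)$.** Let $k=\tau\Lambda$. Discard the first $k$ states and fewer than $k$ final states, and split the rest into $k$ equally long residue classes modulo $k$. Each class is a chain with kernel $M^k$, which is reversible if $M$ is. Under the null, each is within $m2^{-\Lambda}$ of independent samples from $\pi$.

Run the preceding test on every class with parameters $(\varepsilon/2,\delta/(2k))$, and accept if all accept. Up to $O(k/m)$, $\bar f$ is the mean of the class averages. A union bound gives both guarantees. $\square$

### 6.4 Proof of Theorem 4.4, lower bound in $\Omega(\tau\sqrt d/\varepsilon^2)$

Below, $o(1)$ refers to $d\to\infty$, uniformly in $\varepsilon$ and $\tau$. Both lower bounds use the following criterion. Suppose that $n\varepsilon^2\to\infty$ and that some random triple $(M,\mu,f)$ satisfies:

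- **(L1)** The law of $X_1^{2n}$, averaged over the triple, is within $0.4$ of $U_d^{\otimes2n}$.
- **(L2)** With probability at least $0.9$, $\frac1n\sum_{t\le n}f(X_t)\ge U_d(f)+2\varepsilon$.

Then the sample complexity is $\Omega(\tau n)$.

To see this, let $\theta=\min\{1,2/\tau\}$ and $m=\lceil n/\theta\rceil$, and replace every kernel $M$ by $(1-\theta)I+\theta M$. The kernel with uniform rows becomes a member of $\mathcal N(U_d,\tau)$. With probability $1-o(1)$, the first $m$ lazy steps use at most $2n$ original states. By (L1) and completeness, the random lazy chain is accepted with probability at least $0.5-o(1)$.

The holding times are independent, with mean $1/\theta$ and variance at most $1/\theta^2$. By Chebyshev's inequality, the lazy time average differs from the average in (L2) by less than $\varepsilon$ with probability $1-o(1)$. Soundness then bounds the acceptance probability by $0.2+o(1)$, a contradiction.

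For the first bound, let $\beta=8\varepsilon$. Pair up the states and give each pair the probabilities $(1\pm\beta)/d$ in random order. Sample independently from this law, and let $f$ be the indicator of the heavy states. Paninski (2008) bounds the distance in (L1) by $\frac12(e^{4n^2\beta^4/d}-1)^{1/2}$. So (L1) and (L2) hold for $n=\lfloor c\sqrt d/\beta^2\rfloor$ with $c$ small. These chains and their lazy versions are reversible. $\square$

### 6.5 Proof of Theorem 4.4, lower bound in $\Omega(\tau d^{3/5}/\varepsilon^{6/5})$

We may assume $\varepsilon\ge d^{-1/8}$, since otherwise the first bound is larger. Let $\beta=8\varepsilon$ and $\gamma=\beta^2\ge d^{-1/4}$. For a small constant $c$, set
$$
N=c(d/\gamma)^{3/5},\quad n=\lfloor N/3\rfloor,\quad\kappa=(d/\gamma)^{2/5},\quad\chi=\frac\kappa{\kappa+N},\quad\lambda=\frac Nd\le d^{-1/4}.
$$
Implied constants do not depend on $c$. For large $d$ we have $\chi=\Theta(\kappa/N)$. Let $d'=2\lfloor(1-\gamma)d/2\rfloor$ and $v=d/d'$, and define $\sigma=\Theta(\gamma)$ by
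$$
(1-\sigma)^2\,v\,(1+\gamma)=1.\tag{6.11}
$$

**The chain.** There are $d'$ *hubs*. A law $p$ gives half of them probability $(1+\beta)/d'$ and the others $(1-\beta)/d'$. There are also $\lfloor\gamma d\chi/200\rfloor$ *tunnels*. These are disjoint directed paths whose numbers of states are independent geometric variables of mean $1/((1-\sigma)\chi)$. With probability at least $0.99$ they fit into the remaining states. We condition on this, at a cost of $0.01$ in total variation.

From a hub, the chain enters a uniformly chosen tunnel with probability $\sigma\chi$, and otherwise moves according to $p$. It traverses tunnels deterministically. From the end of a tunnel, or from an unused state, it moves according to $p$. It starts at a random tunnel entrance with probability $\sigma$, and from $p$ otherwise. Finally, the states are relabelled uniformly at random. Let $f$ be the indicator of the heavy hubs, so that $U_d(f)\le1/2$.

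**An ideal process.** The expected number of pairs of tunnel entries in $2n$ steps is $O((\gamma\kappa)^2)$. Some tunnel is therefore entered twice with probability
$$
O\Big(\frac{(\gamma\kappa)^2}{\gamma d\chi}\Big)=O\Big(\frac{\gamma\kappa N}d\Big)=O(c).
$$
Until that happens, the chain can be coupled with an ideal process that emits a new symbol at every tunnel step.

In the ideal process the expected fraction of tunnel steps is $\sigma=O(\beta^2)$, and the hubs are independent draws from $p$. Since $n\gamma\to\infty$, the average of $f$ is at least $1/2+\beta/4$ with probability at least $0.98$ when $\varepsilon_0$ is small. This gives (L2).

By the relabelling, (L1) depends only on the pattern of equalities among the observations. To study it, realize the ideal process in continuous time. Run a stationary two-state process that enters a tunnel mode at rate $\kappa\sigma$ and leaves it at rate $\kappa(1-\sigma)$. At the times of an independent Poisson process of rate $N$, emit a new symbol in tunnel mode and a draw from $p$ otherwise. Under the null, emit uniform symbols at rate $N$. In both cases $[0,1]$ contains at least $2n$ emissions with probability $1-o(1)$.

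**Poissonization.** Let $T\subseteq[0,1]$ be the set of times in tunnel mode, and $g=1-|T|$. The *cluster* of a symbol is its set of emission times in $[0,1]$. The nonempty clusters determine the pattern.

Given $T$, the numbers of nonempty clusters of heavy hubs and of light hubs are binomial with success probability $O(\lambda)$. So is the number of nonempty clusters under the null. We replace these by Poisson variables at a cost $O(\lambda)$, using $\|\mathrm{Binomial}(k,u)-\mathrm{Poisson}(ku)\|_{\mathsf{TV}}\le u$ (Barbour and Hall, 1984).

The clusters now form a Poisson process. Its null intensity at $t_1<\dots<t_k$ is $de^{-\lambda}\lambda^k$. Given $T$, the alternative intensity is this multiplied by
$$
\psi_T(t_1,\dots,t_k)=c_k\prod_{i}\mathbf 1\{t_i\notin T\}+e^\lambda\,\mathbf 1\{k=1,\ t_1\in T\},\qquad c_k=\frac1v\,\mathbf E\big[V^ke^{\lambda(1-gV)}\big],
$$
where $V=v(1\pm\beta)$ with a uniform sign. For two sets $T,T'$, the likelihood ratios of these Poisson processes satisfy
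$$
\ln\mathbf E_0[L_TL_{T'}]=\sum_{k\ge1}\frac{de^{-\lambda}\lambda^k}{k!}\int_{[0,1]^k}(\psi_T-1)(\psi_{T'}-1).\tag{6.12}
$$

**The second moment.** Since $\mathbf{Var}|T|\le2\sigma/\kappa$, we may condition on $\big||T|-\sigma\big|\le\zeta:=20\sqrt{\sigma/\kappa}$ at a cost $1/200$. For large $d$ we have $\zeta\le\gamma$.

Let $a_k=\int_{[0,1]^k}\psi_T$ and $W=gV$. Then $\mathbf EW=1+O(\gamma)$ and $\mathbf E(W-1)^2=O(\gamma)$. Taylor expansion at $1$ gives, for an absolute constant $C$,
$$
\mathbf E\big[W^ke^{\lambda(1-W)}\big]=\mathbf EW^k+O(C^k\lambda\gamma)=1+O(C^k\gamma).
$$
Also $\mathbf EW/v=g$ and, by (6.11), $\mathbf EW^2/v=g^2/(1-\sigma)^2$. It follows that
$$
a_1=1+O(\lambda\gamma),\qquad a_2=1+O(\lambda\gamma+\zeta),\qquad a_k=1+O(C^k\gamma)\quad(k\ge3).
$$

Let $\Delta=|T\cap T'|-|T||T'|$, and mark the quantities belonging to $T'$ by primes. The $k$-th integral in (6.12) equals $(a_k-1)(a_k'-1)$ plus a covariance. For $k=1$ the covariance is $(c_1-e^\lambda)(c_1'-e^\lambda)\Delta=O(\lambda^2|\Delta|)$. For $k\ge2$ it is
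$$
c_kc_k'\big((gg'+\Delta)^k-(gg')^k\big)=O(C^{k}|\Delta|),
$$
after enlarging $C$. Write $w=N^2/d$ and $\Xi=|T\cap T'|-\sigma^2$. Then $|\Delta|\le|\Xi|+O(\gamma\zeta)$, and
$$
\ln\mathbf E_0[L_TL_{T'}]\le O\big(d\lambda^3\gamma^2+w\zeta^2+w\gamma\zeta+w|\Xi|\big).
$$

Our parameters satisfy
$$
d\lambda^3\gamma^2\le c^3,\qquad w/\kappa=c^2d^{-1/5}\gamma^{-4/5}\le c^2,\qquad w^2\gamma^2/\kappa=c^4 .
$$
So the first three terms are $O(c^2)$. Lemma 7.8 gives $\mathbf E[e^{O(w)|\Xi|}-1]=O(c^2)$ for independent $T,T'$. This bound survives our conditioning because the integrand is nonnegative.

The $\chi^2$-divergence of the mixture from the null is therefore $O(c^2)$. Adding all costs, the distance in (L1) is at most $0.015+O(c)+o(1)\le0.4$. The criterion of Section 6.4 completes the proof. $\square$

## 7 Auxiliary lemmas

Lemmas 7.1–7.3 use the notation of Section 6.1.

**Lemma 7.1.** *If the states examined in step 1 are independent with a common law $\pi$, then rejection in steps 2 and 3 is negligible.*

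*Proof.* Truncation of a Poisson variable at $a_0$ is negligible. Without it, the numbers $N_x$ of kept occurrences are independent Poisson variables with means $\theta\pi(x)$, where $\theta=na_0/2$.

Split each $N_x$ into independent Poisson pieces of mean at most $1$, with at most $d+\theta$ pieces in total. A piece of mean $u$ is at least $2$ with probability at least $u^2/6$. The number of pairs therefore dominates a sum of independent indicators with mean at least $\theta^2/(6(d+\theta))\ge2nD$. A Chernoff bound handles step 2.

Given $(N_x)$, the blocks of the chosen pairs are independent and uniform on $[n]$. Each row sum is $\mathrm{Binomial}(2nD,1/n)$, so it is at least $D$ outside a negligible event.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centred symmetric $n\times n$ matrices with $\|Z_i\|\le L$ and $\|\sum\mathbf EZ_i^2\|\le v$ satisfy
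$$
\mathbf P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Lt/3}\Big).
$$
Here $\mathbf E\mathbf A=\frac{2D}n\mathbf 1\mathbf 1^\top$, $L=4$, $v=4D$ and $t=\Lambda^3/32$, so the bound is negligible. $\square$

**Lemma 7.2 (Almost harmonic functions are flat).** *Let $h:[d]\to[0,1]$ satisfy $\|Mh-h\|_\infty\le q$. The following event is negligible: step 3 is passed and, for some $\theta$, $h(X_t)\ge\theta+1/32$ throughout one block while $h(X_t)\le\theta-1/32$ throughout another.*

*Proof.* Passing step 3 gives, for all $I,I'\subseteq[n]$,
$$
\Big|\mathbf 1_I^\top\mathbf A\mathbf 1_{I'}-\frac{2D|I||I'|}n\Big|\le2\lambda D\sqrt{|I||I'|}.
$$
We use two standard consequences. First, any two sets of more than $\lambda n$ blocks have a state in common. Second, the neighbourhood $I'$ of $I$ satisfies $\mathbf 1_I^\top\mathbf A\mathbf 1_{I'}\ge D|I|$, and hence
$$
|I'|\ge\min\{n/4,\ 256\Lambda^2|I|\}.\tag{7.1}
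$$

Let $\eta=1/\Lambda$. For $u\in\eta\mathbb Z$, let $V(u)$ count the blocks in which $h(X_t)\ge u$ at some time, and $W(u)$ those in which this holds at all times. We claim that, outside a negligible event,
$$
W(u-\eta)\ge\frac\eta4V(u)-3\Lambda\qquad\text{for all }u\in\eta\mathbb Z.\tag{7.2}
$$

Only $\eta<u\le1$ needs proof. Start at the first time in block $j<n$ at which $h\ge u$. Stop when $h<u-\eta$ or when block $j+1$ ends. Let $p$ be the conditional probability that $h$ does not fall below $u-\eta$. Optional stopping gives $u-2aq\le p+u-\eta$, so $p\ge\eta/2$.

Let $I_j$ indicate that block $j$ is counted in $V(u)$. Let $I_j'$ indicate that, in addition, block $j+1$ is counted in $W(u-\eta)$. Along indices of a fixed parity, $\exp\sum_j(\eta I_j/4-I_j')$ is a supermartingale. Thus $\sum I_j'\ge\frac\eta4\sum I_j-\Lambda$ except with probability $e^{-\Lambda}$. Adding the two parities proves (7.2).

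Every neighbour of a block counted in $W(u)$ is counted in $V(u)$. If $W(u)\ge1$, then (7.1), (7.2) and $n\ge\Lambda^6$ give
$$
W(u-\eta)\ge\min\{n/(32\Lambda),\ 2W(u)\}.
$$
Round $\theta+1/32$ down to $\eta\mathbb Z$ and iterate $\lceil\log_2n\rceil$ times. As $\eta(\log_2n+2)<1/32$, more than $\lambda n$ blocks have $h>\theta$ throughout. The same argument for $1-h$ gives more than $\lambda n$ blocks with $h<\theta$ throughout. These two sets have no state in common, a contradiction. $\square$

The next lemma is an instance of the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

**Lemma 7.3.** *For every chain, failure of (6.1) is negligible.*

*Proof.* Let $\mathsf H(x)\in[0,\ln d]$ be the entropy of $K_x$. Start the chain at $X_0=x$ and let $\sigma\le a$ be a stopping time. Then
$$
K_x=\mathbf E\Big[\sum_{k<\sigma}q(1-q)^k\delta_{X_k}+(1-q)^\sigma K_{X_\sigma}\Big].
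$$
The entropy of a mixture is the mean entropy of its components plus their mean divergence from the mixture. Hence
$$
\mathsf H(x)\ge(1-aq)\,\mathbf E\big[\mathsf H(X_\sigma)+\mathrm{KL}(K_{X_\sigma}\|K_x)\big].
$$
Take for $\sigma$ the first time that $\|K_{X_t}-K_x\|_{\mathsf{TV}}>1/16$, capped at $a$. Use Pinsker's inequality, and apply the same entropy bound once more from time $\sigma$ to time $a$. This yields
$$
\tfrac1{256}\,\mathbf P(\text{the block is not calm})\le\mathsf H(x)-\mathbf E\,\mathsf H(X_a)+2aq\ln d .
$$
The right side telescopes. From any start, $\Lambda^3=1/(aq)$ blocks therefore include on average at most $768\ln d\le\Lambda/2$ that are not calm. They include $\Lambda$ such blocks with probability at most $1/2$. By the strong Markov property, they include $\Lambda^2$ with probability at most $2^{-\Lambda}$. A union bound over the first block finishes the proof. $\square$

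Lemmas 7.4–7.7 use the notation of Section 6.2.

**Lemma 7.4.** *Each $S\in\{S_0^g,S_1^g,S_2^g\}$ satisfies $\mathbf{Var}\,S\le\Lambda^3\,\mathbf ES$.*

*Proof.* $S$ is a sum of indicators indexed by pairs or triples of segments. Each indicator requires its segments to be good and connected by meetings. Indicators with disjoint indices are independent.

Condition on the segments of one indicator that equals $1$. In an overlapping term, expose the at most two new segments one at a time, so that each must meet a good segment already exposed. Each has at most $s$ choices of index and meets that segment with probability at most $2\Lambda/s$. The overlapping terms thus have conditional expected sum $O(\Lambda^2)\le\Lambda^3$. $\square$

**Lemma 7.5.** *Writing $x$ for the common state of a simple pair,*
$$
\mathbf E\big[\rho(x)\,\mathbf 1\{\omega,\tilde\omega\text{ are good and simple}\}\big]\le2\,\mathbf P(\mathcal B).
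$$

*Proof.* Fix good strings $\alpha,\tilde\alpha$ of length at most $b$ that both end at $x$ and are otherwise disjoint. Let $E$ be the event that $\omega$ and $\tilde\omega$ begin with these strings and that the head of $\omega$ avoids $\tilde\alpha\setminus\{x\}$.

On $E$, the string $\tilde\alpha$ is $\tilde\omega$ up to its first meeting with the head of $\omega$, and $\alpha$ is $\omega$ up to its first visit to that state. The events $E$ for different $(\alpha,\tilde\alpha)$ are therefore disjoint. Every good simple pair lies in one of them, with $x$ its common state. It suffices to prove $\mathbf P(E\cap\mathcal B)\ge\frac12\rho(x)\mathbf P(E)$.

Condition on the two prefixes, and write $1-v$ for the conditional probability of $E$. Both segments continue independently from the same state $x$. So $\tilde\omega$ revisits $\tilde\alpha\setminus\{x\}$ with probability at least $v$, independently of $E$, and this implies $\mathcal B$. Also, the two continuations meet with probability at least $\rho(x)$. That produces a repeat or a multiple pair, so it too implies $\mathcal B$.

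The conditional probability of $E\cap\mathcal B$ is thus at least
$$
\max\{(1-v)v,\ \rho(x)-v\}\ge(1-v)\rho(x)/2 .\qquad\square
$$

**Lemma 7.6.** *Define $A$ by active cells, and suppose $b\rho(y)\le\ell$ for all $y\in R$. Then*
$$
\mathbf P\big(|A(\omega)\cap A(\tilde\omega)|>25\Lambda^2\ell\big)\le(d+1)2^{-\Lambda}.
$$

*Proof.* Let $G_y(x)$ be the probability that a $b$-step continuation from $y$ visits $x$. For $y\in R$, $\|G_y\|_2^2$ is the expected number of states common to two continuations, so it is at most $b\rho(y)\le\ell$.

We claim that if $g:[d]\to[0,1]$ and $L\ge\ell$ satisfy $\langle G_y,g\rangle\le L$ for all $y\in R$, then
$$
\mathbf P\Big(\sum_{x\in A(\omega)}g(x)>5\Lambda L\Big)\le2^{-\Lambda}.\tag{7.3}
$$
Divide the head into rounds. In each round, first wait until the current state is in $R$. Then continue until the set of states visited after that moment has $g$-weight above $2L$. By Markov's inequality, each round is completed within the head with conditional probability at most $1/2$. So there are at most $\Lambda$ rounds, except with probability $2^{-\Lambda}$.

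The waiting part of a round visits $R$ only at its last position, so it intersects at most two active cells. The second part has weight at most $2L+1$. Each round contributes at most $2\ell+2L+1\le5L$, which proves (7.3).

By Cauchy–Schwarz, (7.3) applies to each $g=G_y$, $y\in R$, with $L=\ell$. Except with probability $d2^{-\Lambda}$, we get $\langle G_y,\mathbf 1_{A(\omega)}\rangle\le5\Lambda\ell$ for all $y\in R$. Condition on such an $\omega$ and apply (7.3) to $\tilde\omega$, with $g=\mathbf 1_{A(\omega)}$ and $L=5\Lambda\ell$. $\square$

**Lemma 7.7.** *Let $M$ be reversible and let $F$ be as in Section 6.2.3. Outside a negligible event, (T4) and (T5) imply $\bar F=O(\gamma)$.*

*Proof.* Let $r_t^\pm$ be the probability that a fresh $b$-step continuation from $X_t$ meets $\{X_{t\pm1},\dots,X_{t\pm b}\}$, with indices restricted to $[m]$. Then $\bar F\le\frac2m\sum_t(r_t^++r_t^-)$.

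Fix $i<j$ in $[m]$, and let $N_{ij}$ count the short returns within $[i,j]$. For $i+b\le t\le j-b$, let $I_t$ indicate that $X_{t+1}^{t+b}$ meets $X_{t-b}^{t-1}$. Then $\mathbf E[I_t\mid X_1^t]=r_t^-$. If $I_t=1$, there is a short return within $[t-b,t+b]$, so $\sum I_t\le2bN_{ij}$.

Along each residue class modulo $b$, $\exp\sum(r_t^-/2-I_t)$ is a supermartingale. Hence the event
$$
E^-_{ij}=\Big\{X_i=X_j,\quad\sum_{t=i+b}^{j-b}r_t^->4bN_{ij}+2b\Lambda\Big\}
$$
is negligible. Define $E^+_{ij}$ in the same way with $r_t^+$. Reversing the closed path $X_i^j$ preserves its probability by detailed balance. It also preserves $N_{ij}$ and exchanges the two events. So $E_{ij}^+$ is negligible too.

Take a union bound over $i$ and $j$, and use the pair supplied by (T5). With (T4) and $b\Lambda\le\gamma m$, this gives $\sum_t(r_t^++r_t^-)=O(\gamma m)$. $\square$

The last lemma uses the notation of Section 6.5 and the spectral method of Lezaud (1998).

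**Lemma 7.8.** *For independent unconditioned $T,T'$ and $0\le\theta\le\kappa/4$,*
$$
\mathbf E\big[e^{\theta|\Xi|}-1\big]\le\big(2e^{8\theta^2\sigma^2/\kappa}-2\big)^{1/2}.
$$

*Proof.* The pair of mode processes is stationary and reversible. Its generator $\mathcal L$ has spectral gap $\kappa$. We have $\Xi=\int_0^1\phi\,dt$, where $\phi=\mathbf 1\{\text{both in tunnel mode}\}-\sigma^2$ is centred, $\|\phi\|_2\le\sigma$ and $\|\phi\|_\infty\le1$.

By the Feynman–Kac formula, $\ln\mathbf Ee^{u\Xi}$ is at most the top eigenvalue of $\mathcal L+u\phi$. Take a unit function whose centred part has norm $y$. For $|u|\le\kappa/2$, its quadratic form is at most
$$
-\kappa y^2+2|u|\sigma y+|u|y^2\le2u^2\sigma^2/\kappa .
$$
Apply this with $u=\pm2\theta$, together with $(e^{|x|}-1)^2\le e^{2x}+e^{-2x}-2$ and Cauchy–Schwarz. $\square$

## 8 Computational complexity

**Designing a test.** The only preprocessing is one pass over $\pi$ to find the sizes $|B_j|$. No transition matrix is needed.

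**Performing a test.** The tester samples random times, counts coincidences, and computes spectral norms of sparse symmetric matrices of order at most $m$. Given evaluation access to $\pi$, this takes time polynomial in $m$ and $\log d$. The objects $K$, $\nu$ and $R$ appear only in the analysis.

## 9 Comparison with existing work

For the reference chain with uniform rows, the tester of Wolfer and Kontorovich (2020) uses $\tilde O(d^{3/2}/\varepsilon^2)$ steps. It certifies every row of the kernel, which is more than Definition 3.1 asks. The direct way to meet that definition is to check that the empirical distribution is $\varepsilon$-close to $\pi$. This takes $\tilde O(\tau d/\varepsilon^2)$ steps and is sound for every process. The next lemma shows why the improvement to sublinear length needs our formulation.

**Lemma 9.1.** *Suppose a test accepts independent uniform samples with probability at least $0.9$. It needs $m=\Omega(d)$ if either*

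*(a) it rejects, with probability at least $0.9$, every ergodic chain whose stationary law is $1/4$-far from $U_d$; or*

*(b) it is sound, with $\varepsilon=1/2$ and $\delta=0.1$, for all second-order Markov chains on $[d]$.*

*Proof.* For (a), take the kernel with uniform rows and make one state almost absorbing. The stationary law is then almost a point mass, while the law of the trajectory changes by at most $m/d$.

For (b), draw a uniform sequence of length $m\le d/4$. With probability at least $1-m^2/d^2$, no pair of consecutive symbols repeats. The sequence is then the trajectory of a deterministic second-order chain. The indicator $f$ of its range has $\bar f=1$ and $U_d(f)\le1/4$, so the sequence is accepted with probability at most $0.1$. This contradicts the assumption on uniform samples. $\square$

Part (a) is the usual argument that stationary sampling must visit every state; see Benjamini and Morris (2007). Part (b) adapts the point-mass example of Garg et al. (2023).
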